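\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand\bA{\mathbf{A}}
\newcommand\bK{\mathbf{K}}
\newcommand\bG{\mathbf{G}}
\newcommand\bc{\mathbf{c}}
\newcommand\bd{\mathbf{d}}
\newcommand\bef{\mathbf{f}}
\newcommand\bu{\mathbf{u}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bl{\boldsymbol{\ell}}

\begin{document}
\title{On the Newton Solver for Water Distribution Networks: Oscillations and PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Water distribution systems are usually simulated by a Newton iteration on the pipe flows, known as the global gradient algorithm. Its convergence theory is local, and no general test is available for recognizing a good initialization. This work proves that deciding whether the iteration converges from a given initialization is PSPACE-hard. The result holds for the Darcy-Weisbach and the Hazen-Williams laws, for the undamped method and every fixed damping factor, and for networks consisting of pipes only. On such networks the solution is unique and can be approximated in polynomial time. The hard instances involve no singular Jacobian and are stable under small perturbations. Some of them converge only after exponentially many iterations. The proof constructs a network on which the solver sustains a programmable oscillation. This oscillation powers a Boolean circuit made of pipes, which in turn can switch the oscillation off.
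\end{abstract}

\section{Introduction}
Nearly every computation on a water distribution system (WDS) requires solving the \emph{water flow (WF) problem}, that is, finding the flows and pressures induced by given injections. The standard solver is the global gradient algorithm of Todini and Pilati~\cite{TP}, on which EPANET is built~\cite{EPANET}. It linearizes each pressure drop law at the current flow and solves the resulting linear network. Several other classical solvers are the same iteration written in different variables~\cite{Todini}.

Methods of this family have a strong empirical record~\cite{WR}, \cite{Todini}, but their guarantees are local~\cite{AS}, \cite{LC}. Singh and Kekatos~\cite{SK} single out the dependence on initialization as a central weakness. They point to numerical reports of failure and to the difficulty of finding good starting points, and they design optimization-based solvers that need none. This leaves open how serious the weakness is. Without pumps and valves, the WF solution minimizes a strictly convex function~\cite{Collins}, and can be approximated in polynomial time~\cite{AKPS}. One could therefore hope that on such networks the Newton solver fails only at singular Jacobians~\cite{ES}, or at least that its bad initializations can be recognized efficiently.

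This work shows that the first hope is false, and that the second one is false unless $\mathrm{P}=\mathrm{PSPACE}$. After the model of Section~\ref{sec:model}, Section~\ref{sec:main} states the main result: predicting convergence is PSPACE-hard. The proof has three layers:
\begin{enumerate}
\item[\emph{i)}] A path of pipes with suitably spread demands obeys a law that is linear for small flows (Section~\ref{sec:links}).
\item[\emph{ii)}] On a series-parallel network of such paths, the solver oscillates and reproduces any small periodic pressure pattern. This \emph{clock} tolerates small loads, but a single larger load stops it (Section~\ref{sec:clock}).
\item[\emph{iii)}] Pipes driven by the clock simulate a polynomial-space Turing machine, and draw the larger load exactly when the machine accepts (Section~\ref{sec:circuit}).
\end{enumerate}

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the maximum norm. The superscript $t$ counts iterations, and $\mathbf{e}_i$ is the $i$-th canonical vector.

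\section{Network and Solver Modeling}\label{sec:model}
Consider a connected network of $P$ pipes with edge-node incidence matrix $\bA$, pipe coefficients $c_p>0$, and nodal injections $\bd$ that sum to zero. The flows $\bef$ and pressures $\mathbf{h}$ satisfy
\begin{equation}\label{eq:wf}
\bA^\top\bef=\bd,\qquad h_m-h_n=c_p\phi(f_p)
\end{equation}
for all pipes $p=(m,n)$, where $\phi(f):=\sign(f)|f|^\rho$. One nodal pressure is fixed as a reference. The Darcy-Weisbach law has $\rho=2$, and the Hazen-Williams law has $\rho=1.852$.

Given $\bef^t$, step $t$ of the solver finds $(\bef^{t+1},\mathbf{h}^t)$ from
\begin{equation}\label{eq:newton}
\begin{aligned}
\bA^\top\bef^{t+1}&=\bd\\
h_m^t-h_n^t&=c_p\phi(f_p^t)+\tfrac{1}{\theta}c_p\phi'(f_p^t)\,(f_p^{t+1}-f_p^t).
\end{aligned}
\end{equation}
For $\theta=1$, this is the global gradient algorithm. For $\theta<1$, it is the Newton method damped by $\theta$. The initialization $\bef^0$ need not conserve mass. Arithmetic is exact. We fix rational $\rho\in(1,2]$ and $\theta\in(0,1]$, and define
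\[\nu:=\rho-1,\qquad \beta:=\theta/\rho,\qquad \kappa:=1-\beta\in(0,1).\]

\section{Convergence from a Given Initialization}\label{sec:main}
\begin{definition}
Given a network of pipes and rational $(\bc,\bd,\bef^0)$, the initialization problem asks whether the iterates of \eqref{eq:newton} converge to the solution of \eqref{eq:wf}.
\end{definition}

For the Darcy-Weisbach networks with non-overlapping cycles studied in~\cite{SK}, an elementary argument shows that the answer is always positive.

\begin{proposition}
Let $\rho=2$. If no pipe lies on two cycles, then \eqref{eq:newton} converges from every $\bef^0$ with $\bA^\top\bef^0=\bd$. A cycle whose flows all vanish is already solved, and is left unchanged.
\end{proposition}
\begin{IEEEproof}
The iteration decouples into one scalar Newton iteration per cycle, for a function $F(q)=\sum_pc_p\phi(q+b_p)$. The derivative $F'$ is convex. By symmetry, assume that $F'$ has a minimizer at or below the root $q^*$. Then $F$ is convex on $[q^*,\infty)$, so iterates in this interval decrease to $q^*$. Iterates below $q^*$ increase, and either converge to $q^*$ or enter the interval.
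\end{IEEEproof}

With overlapping cycles, the problem becomes intractable.

\begin{theorem}\label{th:main}
For every rational $\rho\in(1,2]$ and $\theta\in(0,1]$, the initialization problem is PSPACE-hard. This holds even for instances whose numbers have $O(\log P)$ bits and for which:
\begin{enumerate}
\item[\emph{i)}] every step of \eqref{eq:newton} has a unique solution;
\item[\emph{ii)}] either the iterates converge, or some difference $h_m^t-h_n^t$ is infinitely often above $1/2$ and infinitely often below $-1/2$; and
\item[\emph{iii)}] the outcome is unchanged by sufficiently small perturbations of $(\bc,\bd,\bef^0)$.
\end{enumerate}
Moreover, there are convergent instances on which the oscillation lasts for $2^{P^{\Omega(1)}}$ steps.
\end{theorem}

The freedom to choose $\bef^0$ is not essential. EPANET starts each pipe at a fixed velocity~\cite{EPANET}. The diameter and orientation of a pipe then determine $f_p^0$, and its length can still produce any $c_p$. Hence, any $\bef^0$ without zero entries is the default initialization of some WDS having the same $(\bc,\bd)$.

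\section{Pipes with a Linear Zone}\label{sec:links}
A \emph{branch} is a path of pipes whose flows equal a common \emph{through-flow} plus fixed offsets. Any offsets can be imposed by choosing $\bd$ as $\bA^\top$ times the vector of offsets. Through-flows are then conserved at the endpoints of the branches. Summing \eqref{eq:newton} along a branch shows that the branch is updated like a single pipe, with its total pressure drop law in place of $c_p\phi$. It thus suffices to design networks of branches.

Let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-b^2)^{-\rho/2}$ if $\rho<2$, and with two equal atoms at $\pm1$ if $\rho=2$. For $a\geq0$, define the odd function
\[\psi_a(y):=\int\phi(y-ab)\,d\mu(b).\]
The next identity is classical in potential theory~\cite{PS}.

\begin{lemma}\label{le:zone}
There is a constant $\chi>0$ such that $\psi_a'(y)=\chi a^\nu$ for $|y|\leq a$. For $|y|>a$, the slope increases with $|y|$.
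\end{lemma}
\begin{IEEEproof}
By scaling, let $a=1$, so that $\psi_1'(y)=\rho\int|y-b|^\nu d\mu(b)$. The second claim and the case $\rho=2$ are immediate. For $\rho<2$ and $|y|<1$, the value $\psi_1''(y)$ is proportional to
\[\int_{-1}^1\sign(b-y)|b-y|^{\nu-1}(1-b^2)^{-\rho/2}\,db.\]
Upon substituting $b=(y+x)/(1+xy)$, the powers of $1+xy$ cancel. The integrand becomes odd in $x$, so the integral vanishes.
\end{IEEEproof}

A \emph{link} of size $\lambda>0$ and width $a>0$ is an ideal branch with through-flow $\lambda y$ and pressure drop $\psi_a(y)+\tau$, for a constant $\tau$. To realize it by pipes, approximate $\mu$ by two or more atoms $b_i$ of masses $\mu_i$. Give pipe $i$ the coefficient $\mu_i\lambda^{-\rho}$ and the flow $\lambda(y-ab_i)$. If $\tau\neq0$, append a pipe with coefficient $|\tau|M^{-\rho}$ and flow $\lambda y+M\sign(\tau)$, for a large $M$. The law and its slope are thereby approximated uniformly on bounded sets, to any accuracy and with rational data. The realized slope is positive everywhere, so \eqref{eq:newton} is uniquely solvable. We analyze ideal links and account for realization errors afterwards.

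If the drop across a link at some step is $v+\tau$, its state $y$ is updated to
\[N_a(y,v):=y+\theta\,\frac{v-\psi_a(y)}{\psi_a'(y)}=:\kappa y+\xi_a(y,v).\]
This map is affine and increasing in $v$. Two special cases are
\begin{align}
N_a(y,v)&=(1-\theta)y+\frac{\theta v}{\chi a^\nu}\quad\text{for }|y|\leq a\label{eq:lin}\\
N_0(y,v)&=\kappa y+\beta v|y|^{-\nu}.\label{eq:pure}
\end{align}
For $|y|\geq2a$, the ratio $\psi_a(y)/\phi(y)$ is an analytic function of $a^2/y^2$ that equals one at the origin. Therefore,
\begin{equation}\label{eq:exp}
\xi_a(y,v)=\beta v|y|^{-\nu}\left(1+O(a^2/y^2)\right)+O(a^2/|y|)
\end{equation}
and, if also $a\leq1$ and $|v|\leq3$,
\begin{equation}\label{eq:xi}
|\xi_a|+|\partial_v\xi_a|+|y\,\partial_y\xi_a|=O(|y|^{-\nu}).
\end{equation}
A link that never leaves its linear zone $|y|\leq a$ is termed a \emph{resistor}. Any resistance and any range of flows can be obtained through $(\lambda,a)$. Convergence will be certified by the following test.

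\begin{lemma}\label{le:conv}
Suppose that from some step on, each through-flow stays in an interval on which the slope of its branch law varies by a factor of at most $1+\theta/2$. Then \eqref{eq:newton} converges to the solution of \eqref{eq:wf}.
\end{lemma}
\begin{IEEEproof}
For each branch, let $\psi$ be its law, $S$ its least slope on the interval, and $\delta^t:=f^{t+1}-f^t$. By the mean value theorem, $\theta$ times the change of its drop between steps $t$ and $t+1$ is
\[\psi'(f^{t+1})\delta^{t+1}-\big[\psi'(f^t)-\theta\psi'(\tilde f)\big]\delta^t\]
for some $\tilde f$ in the interval. The bracket has modulus at most $(1-\theta/2)S$. Pressure drops are orthogonal to the circulation $\delta^{t+1}$. By the Cauchy-Schwarz inequality, the norm $(\sum S(\delta^t)^2)^{1/2}$ contracts by $1-\theta/2$ per step. The iterates thus converge, and their limit satisfies \eqref{eq:wf}.
\end{IEEEproof}

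\section{A Self-Sustained Clock}\label{sec:clock}
By \eqref{eq:lin}, a narrow link that lands on $y=0$ responds strongly at the next step. We say that it \emph{fires}. Its state then decays geometrically and hardly reacts to pressure. We let the links that fire at each step set the pressures, while these pressures steer other links to later landings.

\subsection{Construction}
The \emph{base graph} has two hubs $o,o'$ and $k\geq2$ \emph{ports}. Its edges are $(o,o')$ of type~1, and $(o',i)$ and $(i,o)$ of types~2 and~3 for each port $i$. Setting $\pi_e=k$ for type~1 and $\pi_e=1$ otherwise defines a circulation. Let $\tau_e=4/5$ on the edge $(o',1)$, and $\tau_e=3/4$ elsewhere.

The \emph{nominal drops} $\bu^t$ on the base edges cycle through seven phases of $L$ steps each. In the first phase, which covers $0\leq t<L$, all drops are zero. In the other six, the drops on the three types are
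\[\pm(1,-\tfrac12,-\tfrac12),\quad\pm(-\tfrac12,1,-\tfrac12),\quad\pm(-\tfrac12,-\tfrac12,1).\]
Let $\sigma^t$ be the leading sign, with $\sigma^t=1$ in the first phase. In addition, the pressure of port $i$ is raised by $w_i^t$, and $\bu^t$ is modified accordingly. Here $\bw^t$ is any sequence of period $35L$ with $\|\bw^t\|\leq w_0\leq1/10$.

Let $T$ be a large multiple of $35L$, and set
\[\eta:=\kappa^T,\qquad\alpha:=\eta^{1/\nu}\leq\eta.\]
In this section and in the appendix, $C$ and the constants in $O(\cdot)$ depend only on $(\rho,\theta,L,k)$.

Across each base edge $e$, place $T$ parallel links indexed by $s\in\mathbb{Z}_T$. Link $(e,s)$ has the constant $-\sigma^s\tau_e$, so its nominal input is $v^t=u_e^t+\sigma^s\tau_e$. By inspection, $1/10\leq|v^t|\leq2$ for all $t$, and $\sigma^sv^s>0$. Moreover, $\sigma^sv^t<0$ throughout one of the seven phases.

\begin{lemma}\label{le:program}
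Let $L$ exceed a constant depending only on $(\rho,\theta)$, and let $T$ be large. For each link $(e,s)$, there are a width $a\in[\alpha/C,C\alpha]$ and a $T$-periodic solution of $y^{t+1}=N_a(y^t,v^t)$ such that $z_j:=y^{s-j}$ satisfies
\[z_0=0,\qquad 1/C\leq\kappa^j|z_j|\leq C\quad\text{for }1\leq j<T.\]
For $j\geq8L$, the sign of $z_j$ is $\sigma^s$. For $1\leq j<8L$, the value $z_j$ tends to a nonzero limit as $w_0\to0$ and $T\to\infty$. This limit depends only on $e$, $j$, and $s$ modulo $7L$.
\end{lemma}
\begin{IEEEproof}
By oddness, assume $\sigma^s=1$. We solve $N_a(z_j,v^{s-j})=z_{j-1}$ for $j=1,2,\ldots$, starting from $z_0=0$.

By \eqref{eq:xi}, there is a $Z\geq2$ such that $|\xi_a|\leq\min\{\kappa,\beta\}y/2$ and $|\partial_y\xi_a|\leq\kappa/2$ for all $y\geq Z$, $a\leq1$, and $|v|\leq3$. Hence, every $z_{j-1}>Z$ has a unique preimage $z_j>z_{j-1}$, which we call the large preimage. Successive large preimages grow geometrically. The ratios $z_{j-1}/(\kappa z_j)=1+O(1/z_j)$ lie in $[1/2,3/2]$, so their partial products are bounded above and away from zero.

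First let $a=0$. By \eqref{eq:pure}, the map $N_0(\cdot,v)$ sends the half-line $\{y:yv<0\}$ onto $\mathbb{R}$ and has a positive derivative there. Select preimages on this half-line until a whole phase with $v\leq-1/10$ has been traversed. This takes at most $8L$ steps. Within that phase all $z_j$ are positive, and all but the first satisfy $z_j>z_{j-1}/\kappa$ and $z_j^\rho>\beta/(10\kappa)$. For large $L$, the last one exceeds $Z$. Select large preimages from then on.

The inputs of the first $8L$ steps range over a compact set. By the implicit function theorem, $z_1,\ldots,z_{8L}$ extend continuously to $a\in[0,a_0]$ for a uniform $a_0>0$. They stay bounded and away from zero, with $z_{8L}>Z$. Continuing with large preimages gives continuous functions $z_j(a)$ with the stated bounds, signs, and limits.

By \eqref{eq:lin}, the orbit closes if $z_{T-1}(a)=\theta v^s/(\chi a^\nu)$. The left side is of order $1/\eta$ on $[0,a_0]$. For large $T$, the intermediate value theorem gives a solution, and $a^\nu$ is of order $\eta$.
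\end{IEEEproof}

At time $t$, link $(e,s)$ is said to be in \emph{position} $j=(s-t)\bmod T$. Each base edge has one link in each position, and the link in position $0$ fires.

Across each base edge, also place a resistor whose law assigns the drop $\bar u_e$ to the through-flow $\gamma(\bar u_e-u_e^*)$. Here $\gamma\in(0,1/10]$, while $\bu^*$ equals $\zeta(2,-1,-1)$ on the three types for some $\zeta\in(0,1/20]$. These resistors evolve as
\begin{equation}\label{eq:ubar}
\bar\bu^{t+1}=(1-\theta)\bar\bu^t+\theta\bu^t.
\end{equation}
Their nominal state is the periodic solution of \eqref{eq:ubar}. If $Q_e^t$ is the total through-flow on base edge $e$, then $x_e^t:=Q_e^{t+1}-\kappa Q_e^t$ equals
\begin{equation}\label{eq:x}
x_e^t=\sum_s\lambda_{e,s}\xi_{e,s}^t+\gamma\beta\left(\rho u_e^t-\nu\bar u_e^t-u_e^*\right)
\end{equation}
where $\xi_{e,s}^t$ is the value of $\xi_a$ for link $(e,s)$ at step $t$.

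Select the sizes $\lambda_{e,s}$ so that nominally $x_e^t=\pi_e\sigma^t$ for all $t$. For each $e$, this is a $T\times T$ linear system. Its diagonal entries $\xi_{e,t}^t$ have sign $\sigma^t$ and order $1/\eta$. By \eqref{eq:xi}, the other entries of a row have total modulus at most $C\sum_j\kappa^{\nu j}=O(1)$. The last term of \eqref{eq:x} has modulus below $1/2$. After scaling the columns, a Neumann series gives a positive solution with
\begin{equation}\label{eq:size}
\lambda_{e,t}|\xi_{e,t}^t|=\pi_e+O(\gamma+\eta),\qquad \lambda_{e,t}=O(\eta).
\end{equation}
The recursion $Q_e^{t+1}-\kappa Q_e^t=\pi_e\sigma^t$ has a unique periodic solution, which is a multiple of $\pi$ at every $t$. Mass is thus conserved, and the nominal trajectory is a periodic orbit of \eqref{eq:newton}. The clock is initialized on this orbit.

\subsection{Running and Stopping the Clock}
Let the \emph{load} $\bl^t$ collect the through-flows that the clock delivers at its ports in iterate $t$. Its entries sum to zero, and $\bl^0=\mathbf{0}$.

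\begin{theorem}\label{th:clock}
Let $L\geq6$ be as in Lemma~\ref{le:program}, and let $k\geq2$. There exist $\gamma$, $\zeta$, $w_0$, and $R\geq1$ such that the following holds for all sequences $\bw^t$ and all large $T$.
\begin{enumerate}
\item[\emph{a)}] If $\|\bl^{t'}\|\leq\alpha/R$ for all $t'\leq t+1$, the drops at step $t$ are within $O(\alpha)$ of the nominal ones.
\item[\emph{b)}] Suppose that this bound is first violated by $\bl^{t_1+1}$, where $t_1\equiv5\pmod{7L}$ and
\[\|\bl^{t_1+1}-\Lambda(\mathbf{e}_1-\mathbf{e}_2)\|\leq\alpha/R\]
for some $\Lambda$ with $R\alpha\leq|\Lambda|\leq3R\alpha$. Then the drops at step $t_1$ are within $O(R\alpha)$ of the nominal ones. As long as later loads are at most $\sqrt\eta$, the port pressures differ by at most $2$. If this lasts forever, they eventually differ by $o(1)$, and each through-flow eventually stays in an interval on which its slope varies by a factor $1+o(1)$.
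\end{enumerate}
Here $o(1)$ refers to $T\to\infty$. Both claims remain true for every sufficiently accurate realization by pipes.
\end{theorem}

The proof is in the appendix. With no load, claim \emph{a)} already gives a series-parallel network on which the solver fails robustly. The reduction relies on the fact that $R$ depends on neither $\bw^t$ nor $T$.

\section{Simulating a Computation}\label{sec:circuit}
Fix an integer $r$ with $2^r\nu\geq2$ and an odd $L\geq r+6$ admissible in Lemma~\ref{le:program}. Set $H:=7L$ and $k:=2H+1$, and take $(R,w_0)$ from Theorem~\ref{th:clock}. Let $B:=2(\kappa\rho/\nu)^{r+1}$, and fix an integer $\Delta\geq12BR^2$ for which $\Delta^\rho$ is an integer. Finally, let $\epsilon>0$ be small and $Y:=1/\epsilon$. In Section~\ref{subsec:wires}, constants may depend on $\Delta$, but not on $\epsilon$ or on the circuit.

\subsection{Gates and Wires}\label{subsec:wires}
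Consider a circuit of NOR gates, possibly with feedback. Each gate has exactly two incoming wires, at most $3\Delta$ outgoing wires, and a label in $\mathbb{Z}_{2H}$. A wire of label $i$ runs from a gate of label $i$ to a gate of label $i+1$.

Represent each gate by a node, tied by a resistor of resistance $\theta\epsilon$ to a port reserved for its label. Represent each wire by a link with $a=\lambda=1$ and $\tau=0$, oriented from its even to its odd endpoint. Gates of label $0$ may also have \emph{output wires}, which have label $0$ and end at the remaining port. The port of label $0$ and the remaining port are numbered $1$ and $2$.

The flow in each tie is the sum of the wire flows at its gate. Hence, the wire flows obey, entrywise,
\begin{equation}\label{eq:wires}
\by^{t+1}=N_1\big(\by^t,\mathbf{V}^t-\epsilon\bK[\by^{t+1}-(1-\theta)\by^t]\big).
\end{equation}
An entry of $\bK$ counts the gates shared by two wires, so $\bK$ has bounded row sums. The \emph{drive} $\mathbf{V}^t$ lists the pressure differences between the two ports associated with each wire.

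Wires of label $i$ receive the drive $V^{t-5i}$, for a scalar sequence $V^t$ of period $5H$. Suitable port pressures exist provided that $\sum_i(-1)^iV^{t-5i}=0$. This holds because $H$ is odd, so the terms $i$ and $i+H$ cancel. The drive of the output wires can be selected freely.

The sequence $V^t$ is built from three operations of the map $N_0(\cdot,v)$ on $y>0$. This map is strictly convex when $v>0$.
\begin{itemize}
\item \emph{Move:} a point is sent to any prescribed value by the choice of $v$.
\item \emph{Restore at $y$:} for $v=\kappa y^\rho/(\beta\nu)$, the point $y$ is the unique minimizer of the map. Its image is $\kappa\rho y/\nu$, and relative errors are squared up to a constant.
\item \emph{Merge $y>y'$:} for one $v>0$, both points have the image $\kappa(y^\rho-y'^\rho)/(y^\nu-y'^\nu)\leq\kappa\rho y/\nu$.
\end{itemize}
Since $N_0(Yy,Y^\rho v)=YN_0(y,v)$, these operations are available at any scale.

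Define a four-step map $F$ near the points $1,2,3$ as follows. Merge $3$ and $2$; by strict convexity, the image of $1$ stays distinct. Restore at the image of $1$, and then at the image of $2$. The image of $1$ is now the larger one. Finally, move the image of $2$ to a small positive number. This move has $v<0$ and slope at least $\kappa$, so the image of $1$ stays away from zero. We obtain $F'(1)=F'(2)=F'(3)=0$ and
\[g_1:=F(1),\quad g_0:=F(2)=F(3)>0,\quad g_1^\nu\geq\Delta g_0^\nu.\]
For bits $b,b'$, it follows that $F(1+b+b')=g_{\mathrm{NOR}(b,b')}$. Set $q_b:=qg_b^{-\nu}$, with $q>0$ chosen so that $q_0-q_1=\chi/\theta$. Note that $q_1\leq q_0/\Delta$.

One period of $V^t$, together with the nominal flows of a wire, is as follows.
\begin{enumerate}
\item[\emph{S1)}] Step $0$ has $V=Y(\chi/\theta+2q_0)$. The wire reads the bits $b,b'$ entering its gate, and its flow goes from $0$ to $Y(1+b+b')$.
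\item[\emph{S2)}] Steps $1$--$4$ apply $F$ at scale $Y$. The flow becomes $Yg_{b''}$, where $b''=\mathrm{NOR}(b,b')$.
\item[\emph{S3)}] Step $5$ has $V=qY^{2+\nu}/\beta$. The wire sends its bit, and its flow becomes $Y^2q_{b''}$.
\item[\emph{S4)}] Step $6$ merges $Y^2q_0$ and $Y^2q_1$. The next $r$ steps restore, and step $r+7$ moves the flow to $Y$.
\item[\emph{S5)}] Steps $r+8$ to $5H-2$ restore. Step $5H-1$ moves the flow to $0$.
\end{enumerate}
Output wires follow the same schedule, except that step $6$ restores at $Y^2q_1$ and the rest of \emph{S4)} is adapted to the resulting flow. They are thus prepared only for having sent the bit $1$.

\begin{lemma}\label{le:wires}
Let $\epsilon$ be small. Suppose that all wires start at nominal flows and that all drives have errors of at most $1$. Then the wires follow \emph{S1)--S5)} up to and including the first step at which an output wire sends a $0$. Nonzero nominal flows are attained with relative error $O(\epsilon^{2\nu/3})$, and \emph{S5)} ends in the linear zone.
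\end{lemma}
\begin{IEEEproof}
Put $E:=\epsilon^\nu$. We show by induction on $t$ that every reading starts in the linear zone and has relative error at most $E^{2/3}$.

Call a wire \emph{loud} in its steps $5$ to $r+7$. For small $\epsilon$, the right side of \eqref{eq:wires} is a contraction in $\by^{t+1}$. Therefore $\|\by^{t+1}\|=O(Y^2)$, and the coupling term involving $\bK$ is $O(Y)$. Since $\partial_vN_1=\theta/\psi_1'$, this term changes the new flow by $O(Y)$ for a reading wire, by $O(YE)$ for a wire whose flow has order $Y$, and by $O(YE^2)$ for order $Y^2$. In particular, the flows of wires that are not loud are $O(Y)$. These wires contribute $O(1)$ to the coupling, as do the errors in the drives. By \eqref{eq:exp}, replacing $N_1$ by $N_0$ after step $0$ causes errors within the bounds given next.

Because $F'$ vanishes at the three inputs, the relative error after \emph{S2)} is $O(E^{4/3})+O(E)=O(E)$. It is still $O(E)$ after sending and merging. The $r$ restoring steps reduce it to $O(E^{2^r}+\epsilon E)=O(\epsilon E)$. The move from scale $Y^2$ to scale $Y$ leaves a relative error of $O(E)$, and restoring steps preserve this bound.

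Wires that share a gate are at most five steps apart in their schedules. From its step $r+13$ on, a wire thus has no loud neighbor, and each step adds a relative error of only $O(\epsilon E)$. At least $r$ restoring steps remain, so the relative error falls to $O(\epsilon E)$. The final move gives $|y|=O(E)<1$.

At step $0$, the only loud neighbors are the two wires entering the gate, and both are sending. By \eqref{eq:lin} and $q_b=q_0-b\chi/\theta$, the new flow is
\[\frac{\theta}{\chi}\big[V-Y(q_b+q_{b'})\big]+O(YE)=Y(1+b+b')+O(YE).\]
Since $O(E)\leq E^{2/3}$ for small $\epsilon$, the induction closes.
\end{IEEEproof}

We also need a bound that holds for arbitrary drives. The ratio $\psi_1(y)/(y\psi_1'(y))$ lies in $(0,1]$, equals one near the origin, and tends to $1/\rho$ at infinity. Hence, $|N_1(y,v)|\leq\kappa_1|y|+\theta|v|/\chi$ for some $\kappa_1<1$. For small $\epsilon$, equation \eqref{eq:wires} yields
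\begin{equation}\label{eq:decay}
\|\by^{t+1}\|\leq\kappa_2\|\by^t\|+O(\|\mathbf{V}^t\|),\qquad\kappa_2<1.
\end{equation}

\subsection{The Reduction}
\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Take a polynomial-space Turing machine and an input, with a non-accepting initial configuration. The standard translation of machines into circuits gives a layered NOR circuit of polynomial size and fan-out at most four that performs one machine step. Pad its depth to a multiple of $2H$, and feed its outputs back to its inputs. Include an \emph{alarm} gate of label $0$, which outputs $0$ exactly when the processed configuration is accepting.

Attach to the alarm a complete $\Delta$-ary tree of inverters, each being a NOR gate fed twice by its parent. Its depth $D$ is the least positive multiple of $2H$ for which $\Delta^D$ is at least the number of earlier wires. The leaves have label $0$ and reproduce the alarm bit simultaneously. Give each leaf $\Delta$ output wires. There are $W=\Delta^{D+1}$ output wires and at most $5W/\Delta$ other wires, and $W$ is polynomial in the input length.

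Start each wire at the nominal flow for the bit it carries while the initial configuration is processed. Feedback wires carry that configuration, and ties carry the corresponding sums of flows. Waves of bits then travel around the circuit, each of them simulating the run of the machine. Output wires eventually send a $0$ if and only if the machine accepts.

Fix a sufficiently small $\epsilon$. Scale all pressures of the circuit by a constant, so that the required port pressures form a sequence $\bw^t$ with $\|\bw^t\|\leq w_0$. Connect the circuit to the clock for this sequence and a large $T$. Scale the flows of the circuit by the factor $\omega$ defined by $\omega Wq_0Y^2=2R\alpha$. Neither $\epsilon$ nor $T$ will depend on the machine or its input.

At each step, the circuit maps port pressures to loads, and the clock maps loads to port pressures. Both maps are affine. If their composition sends a compact convex set of port pressure differences into itself, the set contains a fixed point. That point is the unique solution of \eqref{eq:newton}. The bounds for the two parts can therefore be combined step by step.

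\emph{Before acceptance.} Suppose the drives have errors of at most $1$ in the units of the circuit. By Lemma~\ref{le:wires}, output wires carry at most $Bq_1Y^2$, and other wires at most $Bq_0Y^2$. The load is then at most
\[\omega Bq_0Y^2\cdot\frac{6W}{\Delta}=\frac{12BR\alpha}{\Delta}\leq\frac{\alpha}{R}.\]
In turn, Theorem~\ref{th:clock}\emph{a)} gives drive errors below $1/2$ for large $T$. If the machine never accepts, this continues forever, and $h_o^t-h_{o'}^t$ keeps returning near both $1$ and $-1$.

\emph{At acceptance.} All output wires first send a $0$ at a common step $t_1\equiv5\pmod{5H}$. They carry a total flow of $2R\alpha(1+O(\epsilon^{2\nu/3}))$ between ports $1$ and $2$, while the other wires contribute at most $\alpha/R$. Theorem~\ref{th:clock}\emph{b)} applies, and confirms that the drives at this step are still accurate.

\emph{After acceptance.} While the port pressures differ by at most $2$, inequality \eqref{eq:decay} bounds $\|\by^t\|$ independently of $T$ and of the circuit. This bound also fixes the range needed for the ties. The load is at most a constant times $\alpha$, and hence at most $\sqrt\eta$. By Theorem~\ref{th:clock}\emph{b)}, this persists and the drives eventually become $o(1)$. By \eqref{eq:decay}, all wires eventually stay within $|y|\leq1/2$. Lemma~\ref{le:conv} now gives convergence.

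\emph{Realization.} The clock is one fixed network, and is realized with rational data by Theorem~\ref{th:clock}. Wires and ties are scaled copies of two fixed links. Their flows are bounded, so an accurate realization and a fine rounding of the initial flows act as arbitrarily small errors in the drives. All estimates use the maximum norm, so the required accuracy does not depend on the circuit. Slopes are approximated too, so Lemma~\ref{le:conv} applies to the realized network. The only scalings that depend on the input are $1/W$ for flows and the integer $W^\rho$ for coefficients. Thus, the reduction takes polynomial time and its numbers have $O(\log P)$ bits. Small perturbations of $(\bc,\bd,\bef^0)$ cause errors of the same kind, which proves \emph{iii)}.

The last claim follows by using a machine that counts to $2^n$ and then accepts.
\end{IEEEproof}

\subsection{Comparison to Prior Work and Scope}
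The closest analysis of \eqref{eq:newton} is due to Luu and Chrobak~\cite{LC}, who bound its radius of quadratic convergence. They also exhibit an infinite loop for a different method, namely Newton's method on the nodal pressures. Outside hydraulics, robust failure of Newton-type iterations is classical for polynomials~\cite{McMullen}, and the Newton flow can oscillate on specially built convex functions~\cite{BP}. PSPACE-hardness of predicting an algorithm is known for the simplex method~\cite{FS} and for online gradient descent~\cite{CRW}. These results inspired the form of Theorem~\ref{th:main}, and the idea of passing bits by a multiphase drive comes from the parametron~\cite{Goto}. In the present setting, the only nonlinearity is the physical law $\phi$, and no external input is available. The solver must generate its own drive, and must also converge after that drive stops.

Theorem~\ref{th:main} is a worst-case statement. Its networks are large and have widely spread coefficients, and they have not been tested numerically. It does not cover line searches, or the stopping rules and safeguards of a particular software package. No matching upper bound is claimed.

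\section{Conclusions}
Recognizing a good initialization for the standard WF solver is PSPACE-hard, under both common pressure drop laws and any fixed damping. Pumps, valves, and singular Jacobians are not needed for this difficulty. Unless $\mathrm{P}=\mathrm{PSPACE}$, every efficiently checkable sufficient condition for convergence must miss some convergent instances. This gives a formal reason to use solvers whose guarantees do not depend on initialization, such as those of~\cite{SK}. It remains open whether the initialization problem is decidable, and which networks with overlapping cycles are free of bad initializations.

\appendix
\begin{IEEEproof}[Proof of Theorem~\ref{th:clock}]
In this proof, $\bu^t$ denotes the actual drops and $\delta$ a deviation from the nominal orbit. The flow $\bx^t$ of \eqref{eq:x} is conserved at the hubs, and delivers $\bl^{t+1}-\kappa\bl^t$ at the ports. Drops are orthogonal to circulations. Hence, if $\bu$ is a vector of drops, $\bG$ is diagonal with entries at least $1/C$, and the flow $\bG\bu+\mathbf{z}$ delivers $\bl$, then
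\begin{equation}\label{eq:ohm}
\|\bu\|=O(\|\mathbf{z}\|+\|\bl\|).
\end{equation}

\emph{Tracking a link.} Suppose $\|\delta\bu\|\leq U$ at all steps before $t$, where $U:=\alpha/C_0$ and $C_0$ is a large constant. For a link in position $j$, put $E_j:=\kappa^j|\delta y|$. While $E_j$ is small and $j\geq1$, Lemma~\ref{le:program} and \eqref{eq:xi} give
\begin{equation}\label{eq:track}
|\delta\xi|\leq C\kappa^{\nu j}(E_j+U).
\end{equation}
It follows that $E_{j-1}+U\leq(1+C\kappa^j)(E_j+U)$. The product of these factors is bounded independently of $T$. A link that fires from within its linear zone has, by \eqref{eq:lin},
\[E_{T-1}\leq C\eta(a+U/\eta)\leq CU\]
for large $T$. Deviations vanish initially. By induction, $E_j\leq CU$ in all positions, with $C$ independent of $C_0$. Choosing $C_0$ large gives $E_0\leq a$, so every link does land in its linear zone.

\emph{Claim a).} By \eqref{eq:ubar}, we have $\|\delta\bar\bu^t\|\leq U$. Since $\xi_a$ is affine in $v$, equations \eqref{eq:x}, \eqref{eq:size}, and \eqref{eq:track} give
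\begin{equation}\label{eq:dx}
\delta\bx^t=\bG^t\delta\bu^t+O((\gamma+\eta)U).
\end{equation}
Here $\bG^t$ is diagonal with entries $\pi_e/|v_e^t|+O(\gamma+\eta)$, where $v_e^t$ is the nominal input of the firing link. By \eqref{eq:ohm},
\[\|\delta\bu^t\|\leq C\big((\gamma+\eta)U+\alpha/R\big)\leq U\]
when $\gamma$ is small and $R$ and $T$ are large. Claim \emph{a)} follows by induction.

\emph{A missed landing.} Step $t_1$ lies in the first phase, so $G_e^{t_1}=\pi_e/\tau_e+O(\gamma+\eta+w_0)$. Send a unit flow between ports $1$ and $2$ through the conductances $\pi_e/\tau_e$. By the maximum principle, both hub pressures lie strictly between the pressures of these two ports. The hub pressures also differ from each other. Otherwise, the flow would use only the four edges at ports $1$ and $2$, and their conductances would have the same ratio at both ports. The choice of $\tau_e$ excludes this. Every base edge therefore has a nonzero drop. Fix $\gamma$ small enough for this to persist under $\bG^{t_1}$, for all small $w_0$ and $\eta$.

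For large $R$, equation \eqref{eq:dx} now gives
\[R\alpha/C\leq|\delta u_e^{t_1}|\leq CR\alpha\quad\text{for all }e.\]
The links in position $1$ have $\partial_vN_a$ of order one and prior deviation $O(\alpha)$. Hence, they arrive in position $0$ with $|y|$ of order $R\alpha$, and miss their linear zones. All other links are within a relative distance $O(R\alpha)$ of their nominal states.

\emph{The limiting trajectory.} Suppose all links have $|y|\geq2a$ at a step $t>t_1$. Let $S^t:=\sum\lambda|y|^{-\nu}$, summed over the links $(e,s)$. The vector $\rho\bu^t-\nu\bar\bu^t-\bu^*$ is a vector of drops. From \eqref{eq:exp}, \eqref{eq:x}, and \eqref{eq:ohm},
\begin{equation}\label{eq:after}
\|\rho\bu^t-\nu\bar\bu^t-\bu^*\|\leq\frac{C}{\gamma}\Big(\sqrt\eta+(1+\|\bu^t\|)S^t\Big).
\end{equation}
At the first such step, $S^{t_1+1}=O(R^{-\nu}+\eta)$. Whenever all states are bounded away from zero, $S^t$ is at most a constant times $T\eta=o(1)$.

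Let $R\to\infty$, $w_0\to0$, and $T\to\infty$, with $T$ large in terms of $R$. Setting the left side of \eqref{eq:after} to zero and using \eqref{eq:ubar} gives the limiting drops
\begin{equation}\label{eq:limit}
\bu^t=\bu^*+\frac{\nu}{\rho}\kappa^{t-t_1-1}\big(\bar\bu^{t_1+1}-\bu^*\big),\quad t>t_1.
\end{equation}
The limiting vector $\bar\bu^{t_1+1}$ does not depend on $\zeta$, and has norm at most one. Since $\nu/\rho\leq1/2$, we get $\|\bu^t\|\leq0.6$.

As long as $\|\bu^t\|\leq0.65$, every link $(e,s)$ has $\sigma^sv^t\geq1/10$. Call the link \emph{aligned} if $\sigma^sy>0$. By \eqref{eq:exp}, an aligned state that is away from zero remains aligned and satisfies $|y|\geq1/C$ from the next step on. At time $t_1+1$, all links in positions $j\geq8L$ are aligned and large. The links that missed become so one step later, because the term $\beta v|y|^{-\nu}$ dominates their update.

A bounded number of links remain. By Lemma~\ref{le:program}, their states at time $t_1+1$ have nonzero limits, which do not depend on $\zeta$. Consider one that is not aligned, say with $y<0<v$. Under \eqref{eq:pure} and \eqref{eq:limit}, its modulus shrinks at least by the factor $\kappa$ as long as it stays negative. It therefore becomes nonnegative after finitely many steps.

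It remains to exclude that this link lands exactly on zero. For $y<0<v$, the map $N_0$ is strictly increasing in both arguments. On each edge, the drops \eqref{eq:limit} are strictly monotone in $\zeta$, in the same direction for all $t$. For a given link and a given step, at most one value of $\zeta$ can thus produce such a landing. Fix $\zeta$ outside this countable set. In the limit, all links are then aligned after a fixed number of steps, and none of them passes through zero.

By continuity and \eqref{eq:after}, the actual trajectory does the same once $R$ is large, $w_0$ is small, and $T$ is large. Fix such $R$ and $w_0$.

\emph{Settling.} From then on, \eqref{eq:ubar} and \eqref{eq:after} show inductively that $\|\bar\bu^t\|\leq1.05$, that $\|\bu^t\|\leq0.65$, and that all links stay aligned. They also give
\[\bar\bu^{t+1}-\bu^*=\kappa(\bar\bu^t-\bu^*)+o(1).\]
Eventually $\bu^t=\bu^*+o(1)$, and under $\bu^*$ all ports have the same pressure.

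A link with $\sigma^s=1$ then obeys $y^{t+1}=N_0(y^t,v^*)+o(1)$ on $y\geq1/C$, where $v^*:=u_e^*+\tau_e$. Let $y^*:=(v^*)^{1/\rho}$. The unperturbed map increases points below $y^*$. On $[y^*,\infty)$ its slope lies in $[1-\theta,\kappa]$, so it is a contraction there and near $y^*$. The link thus eventually stays within $o(1)$ of $y^*$. The case $\sigma^s=-1$ is symmetric, and resistors have constant slope. This proves claim \emph{b)}.

\emph{Realization errors.} For fixed $T$, the states and loads met above lie in a compact set. On this set, one step depends continuously on the branch laws and their slopes. A sufficiently accurate realization therefore changes the initial states, each update, and each equation \eqref{eq:x} by at most $\alpha^2$. These errors add $O(\alpha^2)=o(U)$ to the bounds on $E_j$ and to \eqref{eq:dx}. They are also negligible compared with $R\alpha$ and $\sqrt\eta$. All the arguments above remain valid.
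\end{IEEEproof}

\end{document}
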